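\documentclass[11pt,english,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm,enumitem,lmodern}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[textwidth=16cm,textheight=23.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title{\textnormal{How many action points does optimal switching need?
Sharp bounds for two regimes}}
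\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract}.
The actor-critic algorithms of Denkert, Pham and Warin read the state and change
the control only at action points. We find the logarithmic asymptotics of the
smallest loss that such a scheme can achieve with at most $N$ adaptively timed
action points per episode. We consider switching between two regimes, driven by
an uncontrolled diffusion with additive noise in any dimension. If the drift is
bounded and the switching regions are uniformly regular and nondegenerate, the
smallest loss is $\exp(-(1+o(1))(5N^2/2\Theta)^{1/5})$. Here $\Theta$ is the time
integral of the inverse squared distance between the two regions. If action
points are triggered by an intensity that is frozen between them, the smallest
loss is $\exp(-(1+o(1))(126N^2/\Theta)^{1/7})$. For the thermal power plant model
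of these authors we prove both formulas without assumptions on the switching
regions, provided that a shutdown costs less than producing over the whole
horizon.
\end{abstract}

\section{Introduction}

Control randomisation, introduced for optimal switching in \cite{Bou}, replaces
a control by a marked point process and optimises its intensity. Denkert, Pham
and Warin \cite{DPW} derived from it a policy gradient formula which involves the
state only at the points of this process, the \emph{action points}. Their
algorithms for switching draw these points independently of the state, from a
deterministic, thinned or Poisson grid. In their experiments the value
deteriorates as the points become sparser. We ask how far the choice of action
points can be improved. An episode may contain at most $N$ of them, and at each
one the controller chooses the law of the time to the next. How small can the
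loss against continuous control be?

For state-independent grids the known rates are polynomial. Dupuis and Wang
\cite{DW02,DW05} obtained first-order losses in one-dimensional stopping problems
on Poisson and uniform grids. For switching, Gassiat, Kharroubi and Pham
\cite{GKP} proved a bound of order $(\log N/N)^{1/2}$, on which the recent
randomised scheme of Labart and Morlais \cite{LM} builds. Poisson decision times
are also studied in \cite{LW,LR}. Closest to our model are problems in which the
controller times the observations: the inspection problems of Anderson and
Friedman \cite{AF}, price setting with observation and menu costs \cite{ALP}, and
quickest detection with finitely many observations \cite{BK}. These works mainly
characterise optimal policies. We know of no earlier determination of the
large-budget loss in a switching problem.

We treat two regimes and an uncontrolled state with additive noise. Let $\ell(t)$
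be the distance between the two switching regions at time $t$, in units of
volatility, and let $\Theta=\int_0^T\ell(t)^{-2}dt$. For bounded drift and
uniformly regular, nondegenerate regions, we show that the least budget with
which a loss of $e^{-L}$ can be reached is asymptotic to
\[
 \sqrt{2\Theta/5}\;L^{5/2}\quad\text{with arbitrary waiting times},\qquad
 \sqrt{\Theta/126}\;L^{7/2}\quad\text{with exponential waiting times}.
\]
Exponential waiting times arise when the intensity of a randomised control is
evaluated at the last action point. Randomising in this way therefore changes the
exponent, however the intensity is chosen. We also prove both formulas, from the
data alone, for the thermal plant of \cite[Section 4.2]{DPW}, where the switching
thresholds are unbounded. There we need the shutdown cost to be smaller than the
cost of producing over the whole horizon.

The exponents come from rare episodes with many switches. Heuristically, making
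one switch with error $e^{-m}$ takes $m^2$ observations, or $m^3/6$ with
exponential waiting times. The state crosses the gap between the regions $k$
times with probability about $e^{-k^2/2\Theta}$. A controller who aims at a loss
of $e^{-L}$ must thus be ready for order $\sqrt L$ switches, and may lower the
precision as the observed episode becomes less likely. Our lower bound makes this
rigorous by a change of measure. Our matching algorithm keeps a running account
of how unlikely the episode is. Its steps are proportional to the squared
distance from the boundary divided by a logarithmic factor, a device known from
adaptive simulation \cite{NSS}; see also \cite{HR}. A squared logarithm likewise
appears in the non-causal search for a Brownian maximum \cite{GVM}. The algorithm
uses the true switching regions, so it is a benchmark for learning methods and
not itself one.

Section~\ref{sec:setup} sets out the problem and the results.
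Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and
Section~\ref{sec:thermal} treats the thermal plant.

\section{Optimal switching with a budget of action points}\label{sec:setup}

\subsection{Switching problem setup}

Let $W$ be a $d$-dimensional Brownian motion for a filtration $\mathbb F$, which
satisfies the usual conditions and may be larger than that of $W$. The state is
\[
 dX_t=\mu(t,X_t)\,dt+dW_t,\qquad X_0=x_0 .
\]
A constant invertible volatility reduces to this form by a linear change of
variables. A control $\alpha$ is an adapted right-continuous process with values
in $\{0,1\}$, a given initial regime $\alpha_{0-}=a$, and finitely many jumps, all
in $[0,T)$. Leaving regime $i$ costs $c_i>0$. We normalise the rewards of
regime~$0$ to zero and set
\[
 \mathrm J(\alpha)=\E\Big[\int_0^T\alpha_tf(t,X_t)\,dt+\alpha_Tg(X_T)
 -\sum_{t:\,\alpha_t\ne\alpha_{t-}}c_{\alpha_{t-}}\Big],\qquad
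 V=\sup_\alpha \mathrm J(\alpha).
\]

\begin{assumption}\label{A}\leavevmode
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item The functions $\mu$ and $f$ are Borel, $\mu$ is Lipschitz in $x$ uniformly
in $t$, $\mu(\cdot,0)$ is bounded, and $|f(t,x)|\le Ce^{C|x|}$.
\item There is a continuous $w:[0,T]\times\R^d\to[-c_1,c_0]$ with $w(T,\cdot)=g$
and the following properties. Put
\[
 u_0=c_0-w,\qquad u_1=c_1+w,\qquad S_i(t)=\{x:u_i(t,x)=0\}.
\]
Then $(-1)^if(t,\cdot)\ge0$ on $S_i(t)$ for $t<T$, and
\[
 M_t=w(t,X_t)+\int_0^tf(s,X_s)\1_{\{X_s\notin S_0(s)\cup S_1(s)\}}\,ds
\]
is a martingale.
\end{enumerate}
\end{assumption}

Condition (A2) is the double obstacle problem for the difference of the two value
functions, compare \cite{HJ}. The set $S_i(t)$ is the region in which regime $i$
should be left. Define the accumulated regret
\[
 \cR_t=\int_0^t|f(s,X_s)|\1_{\{X_s\in S_{\alpha_s}(s)\}}\,ds
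 +\sum_{s\le t:\,\alpha_s\ne\alpha_{s-}}u_{\alpha_{s-}}(s,X_s).
\]

\begin{lemma}\label{lem:regret}
Under Assumption~\ref{A}, every control satisfies $V-\mathrm J(\alpha)=\E[\cR_T]$.
\end{lemma}

\begin{proof}
Integrating $\alpha_tw(t,X_t)$ by parts shows that the realised reward equals
\[
 a\,w(0,x_0)+\int_0^Tf(t,X_t)\1_{\{X_t\in S_0(t)\}}\,dt
 +\int_0^T\alpha_{t-}\,dM_t-\cR_T .
\]
The stochastic integral has mean zero, since $M$ is square integrable. The control
that leaves regime $i$ on entering $S_i$ has $\cR_T=0$. It has finitely many jumps
because $w(t,X_t)$ is continuous.
\end{proof}

\subsection{Scheduled and randomised action points}

A \emph{scheme with budget $N$} consists of stopping times
$0=\tau_0\le\tau_1\le\dots\le\tau_{N+1}=\infty$, strictly increasing while finite,
and a control which jumps only at these action points. We consider two classes,
labelled by the exponent $p$ that they will produce.
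\begin{itemize}
\item \emph{Scheduled schemes} ($p=2$): each $\tau_{k+1}$ is
$\cF_{\tau_k}$-measurable.
\item \emph{Randomised schemes} ($p=3$): the point process $(\tau_k)_{k\ge1}$ has
$\mathbb F$-intensity $\sum_k\Lambda_k\1_{(\tau_k,\tau_{k+1}]}$, where
$\Lambda_k\in[0,\infty)$ is $\cF_{\tau_k}$-measurable.
\end{itemize}
Let $\cE_p(N)$ be the infimum of $V-\mathrm J(\alpha)$ over schemes of class $p$
with budget $N$, on all filtered spaces as above.

\begin{remark}
Since $\cF_0$ may carry random seeds, the scheduled class contains every scheme
that draws the next waiting time from a law chosen at the last action point. In
particular it contains all the sampling grids of \cite[Section 3]{DPW}, cut off
after $N$ points. Intensities that follow the state between action points require
continuous observation, and belong to neither class. The budget is imposed on
every path, and not only on average.
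\end{remark}

For a stopping time $\tau\le T$, let $\tau^+$ be the first action point strictly
after $\tau$. In both classes there is an $\cF_\tau$-measurable
$h_\tau\in(0,\infty]$ such that $\tau^+=\infty$ if $h_\tau=\infty$, and otherwise
\begin{equation}\label{eq:clock}
 \tau^+-\tau=h_\tau\zeta_\tau .
\end{equation}
Here $\zeta_\tau=1$ if $p=2$. If $p=3$, then given $\cF_\tau$ the variable
$\zeta_\tau$ is standard exponential and independent of $W_{\tau+\cdot}-W_\tau$.
Indeed, with $1/h_\tau$ the current intensity,
$\1_{\{\tau^+>\tau+s\}}e^{s/h_\tau}$ is a martingale of finite variation, and hence
is orthogonal to all Brownian martingales.

\subsection{Main results}

Let $D_i(t,x)=\operatorname{dist}(x,S_i(t))-\operatorname{dist}(x,S_i(t)^c)$ be the
signed distance, and set
\[
 \ell(t)=\operatorname{dist}(S_0(t),S_1(t)),\qquad
 \Theta=\int_0^T\frac{dt}{\ell(t)^2},
\]
with $\ell(t)=\infty$ if one of the regions is empty.

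\begin{assumption}\label{B}
There is $T_*\in(0,T]$ such that, for $t<T$, both regions are nonempty exactly
when $t<T_*$. Moreover $\inf_{t<T_*}\ell(t)>0$, and for $i=0,1$:
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item For each $T'<T_*$, the function $D_i$ is Lipschitz on $[0,T']\times\R^d$. For
some $r_0>0$, its weak second derivatives in $x$ are bounded on the part of this
set where $|D_i|<r_0$.
\item On each compact subset of $[0,T_*)\times\R^d$ there is $c>0$ such that
$u_i\ge c(D_i^+)^2$, and $|f|\ge c$ wherever $D_i\le0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{C}
We have $T_*=T$, the drift $\mu$ is bounded, the constants in \textup{(B1)} do not
depend on $T'$, and $u_i\le Ce^{C|x|}(D_i^+)^2$ on $[0,T)\times\R^d$.
\end{assumption}

Under Assumption~\ref{B} we have $0<\Theta<\infty$. Define
\[
 L_2(N)=\Big(\frac{5N^2}{2\Theta}\Big)^{1/5},\qquad
 L_3(N)=\Big(\frac{126N^2}{\Theta}\Big)^{1/7}.
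\]

\begin{theorem}\label{thm:main}
Let $p\in\{2,3\}$ and $N\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under Assumptions~\ref{A} and~\ref{B},
$\cE_p(N)\ge\exp(-(1+o(1))L_p(N))$.
\item Under Assumptions~\ref{A}, \ref{B} and~\ref{C},
$\cE_p(N)=\exp(-(1+o(1))L_p(N))$.
\end{enumerate}
\end{theorem}

The thermal plant of \cite[Section 4.2]{DPW}, with a positive Lipschitz initial
forward curve, is the case
\begin{equation}\label{eq:thermal}
 d=1,\qquad \mu(t,x)=-\beta x,\qquad f(t,x)=e^{\sigma x+\phi(t)}-K,\qquad g=0,
\end{equation}
where $\beta\ge0$, $\sigma,K>0$ and $\phi$ is Lipschitz. It violates
Assumption~\ref{C}, but the conclusion persists.

\begin{theorem}\label{thm:thermal}
In the model \eqref{eq:thermal}, suppose that $c_1<KT$. Then
$\cE_p(N)=\exp(-(1+o(1))L_p(N))$ for $p=2,3$, with
\[
 \Theta=\int_0^{T-c_1/K}
 \frac{\sigma^2\,dt}{\log^2\big(P_{\rm on}(t)/P_{\rm off}(t)\big)} .
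\]
Here $P_{\rm on}$ and $P_{\rm off}$ are the spot prices at which the optimal
control starts and stops the plant.
\end{theorem}

\begin{remark}
Any two disjoint closed domains $S_0,S_1\subset\R^d$ with smooth compact
boundaries occur under Assumptions~\ref{A}--\ref{C}. Let $\psi_i$ vanish on $S_i$,
equal $D_i^2$ just outside, be smooth and positive off $S_i$, and be locally
constant outside a ball. Take $\mu=0$ and
$w=g=(c_0\psi_1-c_1\psi_0)/(\psi_0+\psi_1)$. Let $f=(-1)^i$ on $S_i$ and
$f=-\frac12\Delta w$ elsewhere.
\end{remark}

We treat both classes together. Put
\[
 H(y)=2y,\quad F(y)=y^2\quad(p=2),\qquad\qquad
 H(y)=y^2/2,\quad F(y)=y^3/6\quad(p=3).
\]
Then $F'=H$, and the inverse function of $L_p$ is
\[
 N_p(L)=\Big(2\Theta\int_0^LF^2\Big)^{1/2}
 =L^{p+1/2}\Big(2\Theta\int_0^1F^2\Big)^{1/2}.
\]
Constants $c,C>0$ may depend on the data and on fixed auxiliary parameters, but
never on $L$ or on the scheme. Terms $o(\cdot)$ refer to $L\to\infty$.

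We will use two elementary estimates. Projecting on a finite net of directions
gives, for each $\eps>0$,
\begin{equation}\label{eq:gauss}
 \P\Big(\sup_{t\le s}|W_t|\ge z\Big)\le C_\eps\,e^{-(1-\eps)z^2/2s}.
\end{equation}
Next, $D_i$ is $1$-Lipschitz in $x$. Under (B1), the gradient
$\mathbf n=\nabla D_i(t,x)$ is a unit vector when $|D_i(t,x)|\le r_0/2$, and
\begin{equation}\label{eq:taylor}
 |D_i(t,x+z)-D_i(t,x)-\mathbf n\cdot z|\le\min(C|z|^2,2|z|),\qquad z\in\R^d .
\end{equation}

\section{Lower bound by change of measure}\label{sec:lower}

In this section Assumptions~\ref{A} and~\ref{B} hold. For a given scheme, let $Z$
be the c\`adl\`ag martingale $Z_t=\E[\cR_T\,|\,\cF_t]$. Note that $Z_t\ge\cR_t$.

\subsection{The cost of a long wait}

\begin{lemma}\label{lem:wait}
Fix $\eta>0$ and a compact set $\mathcal K\subset[0,T_*)\times\R^d$, and let $L$
be large. Let $\tau$ be a stopping time, let $x=D_i(\tau,X_\tau)$, and let $y$ be
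$\cF_\tau$-measurable. Almost surely on the event
\[
 (\tau,X_\tau)\in\mathcal K,\quad\alpha_\tau=i,\quad 0<x\le L^{-2},\quad
 \eta L\le y\le L,\quad h_\tau\ge x^2/H(y),
\]
we have $Z_\tau\ge L^{-3}x^2e^{-y}$.
\end{lemma}

\begin{proof}
We condition on $\cF_\tau$ and write $W$ for the increments after $\tau$. Put
$s=x^2/2y$ if $p=2$, and $s=x^2/y$ if $p=3$. In both cases \eqref{eq:clock} gives
\[
 \P(\tau^+-\tau\ge s)\,e^{-x^2/2s}\ge e^{-y}.
\]
For $t\in[(1-1/L)s,s]$, consider the event that $\sup_{[0,s]}|W|\le2x$ and
$\mathbf n\cdot W_t\le-(1+1/L)x$. Since $\eta L/2\le x^2/2s\le L$, its probability
is at least
\[
 cL^{-1/2}e^{-x^2/2s}-Ce^{-x^2/s}\ge \tfrac c2L^{-1/2}e^{-x^2/2s}.
\]
On this event, (B1) and \eqref{eq:taylor} give
$D_i(\tau+t,X_{\tau+t})\le-x/L+Cx^2<0$. The regime cannot change before $\tau^+$,
so by (B2) regret accrues at rate at least $c$ at time $\tau+t$ if
$\tau+t<\tau^+$. The clock is independent of $W$. Integrating in $t$ yields
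$Z_\tau\ge c(s/L)L^{-1/2}e^{-y}\ge cL^{-5/2}x^2e^{-y}$.
\end{proof}

\subsection{Episodes with many switches}

The next proposition is equivalent to Theorem~\ref{thm:main}(i).

\begin{proposition}\label{prop:lower}
A scheme of class $p$ with budget $N$ and $\E[\cR_T]\le e^{-L}$ satisfies
$N\ge(1-o(1))N_p(L)$.
\end{proposition}

\begin{proof}
We may assume $N\le L^4$. Fix a small $\eta>0$.

\emph{Step 1: a zigzag path.}
By (B1), $\ell$ is continuous on $[0,T_*)$ and $S_i(t)$ is the closure of
$\{D_i(t,\cdot)<0\}$. By compactness we can therefore choose times
$0=s_0<\dots<s_n<T_*$, points $z_{k,0},z_{k,1}$ and $\eps>0$ with two properties.
First, the ball $B(z_{k,i},\eps)$ lies in $S_i(t)$ for $t\in[s_{k-1},s_k]$. Second,
\[
 \Theta_k\coloneqq\frac{s_k-s_{k-1}}{|z_{k,0}-z_{k,1}|^2}\qquad\text{satisfy}\qquad
 \Theta'\coloneqq\sum_k\Theta_k\in[\Theta-\eta,\Theta].
\]
Define $1=a_0>\dots>a_n=3\eta$ and $\nu_k$ by
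\[
 \int_{a_k}^{a_{k-1}}F^2=\frac{\Theta_k}{\Theta'}\int_{3\eta}^1F^2,\qquad
 \nu_k=\sqrt{2\Theta_k(a_{k-1}-a_k)} .
\]
After subdividing the blocks $[s_{k-1},s_k]$, we may assume
$F(a_k)\ge(1-\eta)F(a_{k-1})$. Then
\begin{equation}\label{eq:riemann}
 \sum_k\nu_kF(a_k)\ge(1-\eta)\Big(2\Theta'\int_{3\eta}^1F^2\Big)^{1/2},\qquad
 \sum_k\nu_k\le\sqrt{2\Theta}.
\end{equation}
None of these choices depends on $L$.

Cut block $k$ into $\lfloor\nu_k\sqrt L\rfloor$ equal intervals. Let $\pi$ be the
path that starts at $x_0$, is linear on each interval, equals $z_{k,0}$ and
$z_{k,1}$ alternately at the right endpoints, and is constant after $s_n$. We call
every interval except the first of its block a \emph{leg}. We have
$|\dot\pi|\le C\sqrt L$ and
\begin{equation}\label{eq:action}
 \frac12\int_0^{s_k}|\dot\pi|^2\,dt\le(1-a_k)L+O(\sqrt L).
\end{equation}

\emph{Step 2: change of measure.}
Let $\vartheta_t=\dot\pi_t-\sqrt L(X_t-\pi_t)-\mu(t,X_t)$ on $[0,T]$, and let
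$\vartheta=0$ afterwards. Since $\vartheta$ has linear growth in $X$, Girsanov's
theorem gives a probability $\Q\sim\P$ under which $W^\Q=W-\int\vartheta\,dt$ is a
Brownian motion. The density
\[
 \Gamma_t=\frac{d\P}{d\Q}\Big|_{\cF_t}
 =\exp\Big(-\int_0^t\vartheta\cdot dW^\Q-\frac12\int_0^t|\vartheta|^2ds\Big)
\]
is continuous. Hence intensities are unchanged, and \eqref{eq:clock} holds under
$\Q$ with $W^\Q$ in place of $W$.

Under $\Q$, the process $X-\pi$ is an Ornstein--Uhlenbeck process with mean
reversion $\sqrt L$, started at zero. Thus, with $\Q$-probability tending to one,
\begin{equation}\label{eq:G1}
 \sup_{t\le T}|X_t-\pi_t|<L^{-1/5}.
\end{equation}
On this event $|\vartheta-\dot\pi|\le CL^{3/10}$, and the stochastic integral in
$\Gamma$ has quadratic variation $O(L)$. By \eqref{eq:action}, with
$\Q$-probability tending to one, $\Gamma_t\ge e^{-(1-a_k)L-o(L)}$ for all $k$ and
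$t\le s_k$.

The product $Z\Gamma$ is a nonnegative $\Q$-martingale with mean at most $e^{-L}$.
It therefore stays below $Le^{-L}$ with $\Q$-probability at least $1-1/L$. Put
$m_k=(a_k-\eta)L\ge2\eta L$. We conclude that, with $\Q$-probability tending to
one,
\begin{equation}\label{eq:G2}
 \cR_t\le Z_t\le L^{-4}e^{-m_k}\qquad\text{for all $k$ and all $t\le s_k$}.
\end{equation}

\emph{Step 3: the approach to the boundary.}
Consider a leg of block $k$ that runs from $z_{k,1-i}$ to $z_{k,i}$. Write
\[
 D_t=D_i(t,X_t),\qquad y_t=m_k+2\log D_t .
\]
Let $\varsigma$ be the first time in the leg at which $D_t=L^{-3}$. Let
$\varsigma'$ be the first later time at which $y_t=\eta L$ or $D_t=L^{-2}$. We cap
both times at the end of the leg and at the first time that
$|X-\pi|=L^{-1/5}$. We call $[\varsigma,\varsigma')$ the \emph{approach} of the
leg, and set
\[
 \mathcal H=\int_\varsigma^{\varsigma'}H(y_t)D_t^{-2}\,dt .
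\]
On the event \eqref{eq:G1}, $D$ exceeds $\eps/2$ at the start of the leg and is
negative at its end, so the caps are not reached.

By (B1) and the It\^o--Krylov formula \cite[Theorem 2.10.1]{Kry}, during the
approach $dD_t=dB_t+b_t\,dt$, where $B$ is a $\Q$-Brownian motion and $|b|\le L$.
Hence $1-e^{-2LD}$ is a supermartingale there, and the approach ends at
$D=L^{-2}$ with $\Q$-probability at most $2/L$. Moreover,
\[
 dF(y_t)=\frac{2H(y_t)}{D_t}\,dB_t
 -\Big(1-2b_tD_t-\frac{2H'(y_t)}{H(y_t)}\Big)\frac{H(y_t)}{D_t^2}\,dt ,
\]
and the bracket is $1+O(1/L)$. Taking expectations gives
$\E^\Q[\mathcal H]\le CF(L)$. The martingale part thus has second moment at most
$CH(L)F(L)=o(L^{2p})$. It follows that, for any event $G$ contained in
\eqref{eq:G1} with $\Q(G)\to1$,
\begin{equation}\label{eq:descent}
 \E^\Q[\mathcal H\1_G]\ge F(m_k)-F(\eta L)-o(L^p),
\end{equation}
uniformly over the legs.

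\emph{Step 4: counting action points.}
Let $\mathcal T$ be the family consisting of the action points before $T$ and the
starting times of the approaches. It has at most $N+O(\sqrt L)$ members. Let $G$
be the event on which \eqref{eq:G1} and \eqref{eq:G2} hold, and on which every
$\tau\in\mathcal T$ with $h_\tau<\infty$ satisfies
\begin{equation}\label{eq:G3}
 \zeta_\tau\le L^{1/8},\qquad
 \sup_{s\le L^{1/8}h_\tau}|W^\Q_{\tau+s}-W^\Q_\tau|\le L^{1/4}\sqrt{h_\tau}.
\end{equation}
By \eqref{eq:clock}, \eqref{eq:gauss} and a union bound, $\Q(G)\to1$.

On $G$, the regime equals $i$ throughout the approach in Step~3. Indeed, during
the first $1/L$ units of time of the leg, $X$ stays in $B(z_{k,1-i},\eps/2)$.
Remaining in regime $1-i$ for all this time would give $\cR\ge c/L$, contrary to
\eqref{eq:G2}. So the regime is $i$ at some moment of this period. From then until
$\varsigma'$ we have $D_t^2\ge e^{\eta L-m_k}$. By (B2), leaving regime $i$ would
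add at least $ce^{\eta L-m_k}$ to $\cR$, again contrary to \eqref{eq:G2}.

Let $\tau\in\mathcal T$ lie in the approach. Lemma~\ref{lem:wait} with $y=y_\tau$,
together with \eqref{eq:G2}, shows that on $G$
\[
 h_\tau<D_\tau^2/H(y_\tau)\le CD_\tau^2/L .
\]
By \eqref{eq:G3}, $|D_t-D_\tau|\le CL^{-1/4}D_\tau$ for
$t\in[\tau,\tau^+\wedge\varsigma']$. This interval therefore contributes at most
$(1+o(1))\zeta_\tau$ to $\mathcal H$. Such intervals cover the approach, and
different approaches are disjoint. Since each $\zeta_\tau$ has conditional mean
one,
\[
 \sum_{\text{legs}}\E^\Q[\mathcal H\1_G]\le(1+o(1))\big(N+O(\sqrt L)\big).
\]
Combining this with \eqref{eq:descent} gives
\[
 \frac N{L^{p+1/2}}\ge\sum_k\nu_k\big(F(a_k-\eta)-F(\eta)\big)-o(1)
 \ge\sum_k\nu_kF(a_k)-3\eta\sum_k\nu_k-o(1).
\]
We apply \eqref{eq:riemann} and let $\eta\downarrow0$.
\end{proof}

\section{A sampling algorithm that attains the bound}\label{sec:upper}

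\subsection{Tracking two moving regions}

We allow the regions to depend on $L$, as this is needed in
Section~\ref{sec:thermal}. Under (A1), Gronwall's lemma and \eqref{eq:gauss} give
\begin{equation}\label{eq:local}
 \P(\Omega_L^c)\le Ce^{-cL^{6/5}},\qquad
 \Omega_L\coloneqq\Big\{\sup_{t\le T}|X_t|<L^{3/5}\Big\}.
\end{equation}
In this subsection we evaluate the drift at the projection of the state on the
ball of radius $L^{3/5}$, and we set it to zero after $T$. The drift is then
bounded by $C_1L^{3/5}$ for some $C_1\ge1$, and $X$ is unchanged on $\Omega_L$.

Let $\underline\ell:[0,T]\to(0,\infty)$ be continuous and independent of $L$, and
put $\underline\Theta=\int_0^T\underline\ell^{-2}$. For each large $L$, let
$\tilde D_0,\tilde D_1$ be functions of $(t,x)$ which are $1$-Lipschitz in $x$ and
constant in $t\ge T$. We require the following, with $C$ and $\eps_0>0$ independent
of $L$.
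\begin{enumerate}[label=(G\arabic*)]
\item The function $\tilde D_i$ satisfies \eqref{eq:taylor}, with a unit vector
$\mathbf n$, whenever $t<T$ and $0<\tilde D_i(t,x)\le\eps_0$.
\item We have $|\tilde D_i(t,x)-\tilde D_i(s,x)|\le\int_s^tv$ for a deterministic
function $v$ with $0\le v\le L^{5/4}$ and $\int_0^Tv^2\le L^{5/4}$.
\item The sets $\{\tilde D_0\le\eps_0\}$ and $\{\tilde D_1\le\eps_0\}$ are disjoint.
Started in one of them at time $s$, the state reaches the other by time $t\le T$
with probability at most
\[
 C\exp\Big(-\frac{1+\eps_0}{2\int_s^t\underline\ell^{-2}}\Big).
\]
\end{enumerate}
We measure the quality of a control by
\[
 \cC=\int_0^T\1_{\{\tilde D_{\alpha_t}(t,X_t)\le0\}}\,dt
 +\sum_{t:\,\alpha_t\ne\alpha_{t-}}\tilde D^+_{\alpha_{t-}}(t,X_t)^2 .
\]
Fix $\eta\in(0,1/4)$ and set
\begin{equation}\label{eq:budget}
 \mathcal B=2F(2L)+\Big(2\underline\Theta\int_0^{(1+2\eta)L}F^2\Big)^{1/2},\qquad
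 N=\Big\lceil\frac{\mathcal B}{1-2\eta}\Big\rceil .
\end{equation}
In Algorithm~\ref{alg}, the variable $I$ records how unlikely the observed switches
are, and $m$ is the current level of precision. The variables $\zeta_k$ equal $1$
if $p=2$. If $p=3$, they are standard exponentials, independent of each other and
of $W$. The algorithm thus defines a scheme of class $p$ with budget $N$.

\medskip
\begin{algorithm}[H]
\caption{Action points with decreasing precision}\label{alg}
\DontPrintSemicolon
\KwIn{target $L$, margin $\eta$, budget $N$, functions
$\tilde D_0,\tilde D_1,\underline\ell$}
initialise $\tau_0\gets0$, $i\gets a$, $I\gets0$, $m\gets(1+\eta)L$\;
\For{$k=0,1,\dots$ \textnormal{as long as} $\tau_k<T$}{
 observe $X_{\tau_k}$\;
 \If{$\tilde D_i(\tau_k,X_{\tau_k})\le e^{-m/2}$}{
  switch: $i\gets1-i$\;
  if there was an earlier switch, the latest at time $\varsigma$, set
  $I\gets I+\big(2\int_\varsigma^{\tau_k}\underline\ell^{-2}\big)^{-1}$\;
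  $m\gets(1+\eta)L-I$\;
 }
 \lIf{$I>L$ \textnormal{or} $k=N$}{halt and keep regime $i$ until $T$}
 $x\gets\tilde D_i(\tau_k,X_{\tau_k})\wedge L^{-1/2}$,\quad
 $y\gets m+\eta L+2\log x$\;
 $\tau_{k+1}\gets\tau_k+\zeta_k\,x^2/H(y)$\;
}
\end{algorithm}
\medskip

Whenever a step is taken we have $m\ge\eta L$ and $x>e^{-m/2}$. Directly after a
switch, the second inequality follows from the disjointness in (G3). Hence
$\eta L\le y\le2L$. Define
\[
 \bar v=v+C_1L^{3/5},\qquad \lambda=\frac{L^{-1/8}}{H(L)},\qquad
 \Phi_m(r)=F\Big(m+\eta L
 +2\log\big((r\wedge L^{-1/2})\vee\tfrac12e^{-m/2}\big)\Big).
\]
Note that $0\le\Phi_m\le F(m+\eta L)$.

\begin{lemma}\label{lem:step}
Let $L$ be large. Consider a step taken from $\tau_k$ in regime $i$ at level $m$,
and write $D_t=\tilde D_i(t,X_t)$. Then
\begin{gather}
 \E\Big[\int_{\tau_k}^{\tau_{k+1}}\1_{\{D_t\le0\}}\,dt\,\Big|\,\cF_{\tau_k}\Big]
 \le e^{-m},\label{eq:stepcost}\\
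 \E\Big[\exp\Big(\lambda\big(\Phi_m(D_{\tau_{k+1}})-\Phi_m(D_{\tau_k})+1-\eta\big)
 -\int_{\tau_k}^{\tau_{k+1}}\bar v^2\Big)\,\Big|\,\cF_{\tau_k}\Big]\le1 .
 \label{eq:steplyap}
\end{gather}
\end{lemma}

\begin{proof}
We condition on $\cF_{\tau_k}$. Write $\zeta=\zeta_k$, $q=H(y)\asymp L^{p-1}$ and
$\Delta=\zeta x^2/q$, and let $W$ denote the increments after $\tau_k$. Integrals
of $\bar v$ are taken over the step.

Let $\eps=\eta/7$. If $\zeta\le L^{9/8}$, then $\int\bar v\le CL^{-1/8}x$ in both
classes. In that case $D$ can reach zero only if
$\sup_{[0,\Delta]}|W|\ge(1-\eps)x$. By \eqref{eq:gauss}, the left side of
\eqref{eq:stepcost} is at most
\[
 Cx^2\,\E\big[\zeta e^{-(1-3\eps)q/2\zeta}\big]+x^2\,\E[\zeta;\zeta>L^{9/8}]
 \le Cx^2e^{-(1-3\eps)y}.
\]
Here we used $q/2=y$ for $p=2$, and $z+q/2z\ge y$ for all $z>0$ for $p=3$. The
bound is at most $x^2e^{-y+\eta L}=e^{-m}$, which proves \eqref{eq:stepcost}.

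For \eqref{eq:steplyap}, note that $\lambda q\asymp L^{-1/8}$. If
$D_{\tau_k}\ge L^{-1/2}$, then $\Phi_m$ cannot increase, and
$\int\bar v^2\ge L^{1/5}\zeta/q\ge2\lambda\zeta$. The claim then follows from
$\E[e^{\lambda-2\lambda\zeta}]\le1$.

Suppose now that $D_{\tau_k}=x<L^{-1/2}$. Put
\[
 \varphi(z)=F\big(y+2\log((1+z)\vee\tfrac12)\big)-F(y).
\]
This function is nondecreasing and $4q$-Lipschitz, and for all real $z$,
\begin{equation}\label{eq:phi}
 \varphi(z)=q\big(2z-(1+O(1/L))z^2+O(|z|^3)\big).
\end{equation}
The increment of $\Phi_m$ is at most $\varphi(D_{\tau_{k+1}}/x-1)$. Write
$W_\Delta=x\xi/\sqrt q$, so that $\xi$ is $\sqrt\zeta$ times an independent
standard Gaussian vector. By (G1) and (G2),
\[
 D_{\tau_{k+1}}\le x+\mathbf n\cdot W_\Delta
 +\min(C|W_\Delta|^2,2|W_\Delta|)+\int\bar v .
\]
Also $4\lambda q\int\bar v/x\le\int\bar v^2+4\lambda^2q\zeta$. The exponent in
\eqref{eq:steplyap} is therefore at most $\lambda(Y+1-\eta)$, where
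\[
 Y=\varphi(\mathbf n\cdot\xi/\sqrt q)+\min(Cx|\xi|^2,8\sqrt q\,|\xi|)
 +4\lambda q\zeta .
\]
By \eqref{eq:phi}, $\E[Y]=-1+o(1)$. Further, $|Y|\le C\sqrt q(|\xi|+\zeta)$, the
variable $|\xi|+\zeta$ has an exponential moment, and $\lambda\sqrt q\to0$. Hence
\[
 \E[e^{\lambda Y}]\le1+\lambda\E[Y]+C\lambda^2q=1-\lambda(1+o(1))
 \le e^{-\lambda(1-\eta)}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
Under \textup{(A1)} and \textup{(G1)--(G3)}, Algorithm~\ref{alg} with the budget
\eqref{eq:budget} satisfies $\E[\cC]\le e^{-L+O(\sqrt L)}$.
\end{proposition}

\begin{proof}
Let $\varsigma_1<\varsigma_2<\dots$ be the switching times, with
$\varsigma_j=\infty$ if there is no $j$-th switch. Let $I_j$ and $m_j$ be the
values of $I$ and $m$ after $j$ switches. Thus $I_0=I_1=0$ and
\[
 I_j-I_{j-1}=\frac1{2\theta_j},\qquad
 \theta_j=\int_{\varsigma_{j-1}}^{\varsigma_j}\underline\ell^{-2},\qquad j\ge2 .
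\]
Since $\sum_j\theta_j\le\underline\Theta$, the Cauchy--Schwarz inequality gives
$(j-1)^2\le2\underline\Theta I_j$. So there are at most
$J=2+\sqrt{2\underline\Theta L}$ switches. The same inequality, with the
monotonicity of $F$, gives on every path
\begin{equation}\label{eq:CS}
\begin{split}
 \sum_{j:\,I_j\le L}F(m_j+\eta L)
 &\le2F(2L)+\Big(\sum_j2\theta_j\Big)^{1/2}
 \Big(\sum_{j\ge2:\,I_j\le L}F\big((1+2\eta)L-I_j\big)^2(I_j-I_{j-1})\Big)^{1/2}\\
 &\le\mathcal B .
\end{split}
\end{equation}

We first bound the probability of exhausting the budget. The product of the
exponentials in \eqref{eq:steplyap}, over the steps taken, has mean at most one.
Between two switches the increments of $\Phi_{m_j}$ telescope, to a sum of at
least $-F(m_j+\eta L)$. On $\{\tau_N<T\}$ there are $N$ steps, so by
\eqref{eq:CS} the product is at least
$\exp(\lambda((1-\eta)N-\mathcal B)-CL^{5/4})$. As
$(1-\eta)N-\mathcal B\ge\eta N\ge cL^{p+1/2}$, we obtain
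\[
 \P(\tau_N<T)\le e^{-cL^{11/8}}.
\]

Next, (G3) and the strong Markov property give, for $j\ge2$ and $z>0$,
\[
 \P(\varsigma_j<T,\ I_j-I_{j-1}\ge z\,|\,\cF_{\varsigma_{j-1}})
 \le Ce^{-(1+\eps_0)z}.
\]
Hence $\E[e^{I_j};\varsigma_j<T]\le C^j$. The largest value $I^*$ taken by $I$
therefore satisfies
\[
 \E[e^{I^*}]\le\sum_{0\le j\le J}C^j=e^{O(\sqrt L)}.
\]
In particular, the algorithm halts with $I>L$ with probability at most
$e^{-L+O(\sqrt L)}$.

After a halt, $\cC$ grows by at most $T$. Before it, each step adds at most
$e^{-m}$ in conditional mean, by \eqref{eq:stepcost}. Each switch adds at most
$e^{-m}$ by construction. Since $e^{-m}\le e^{-L+I^*}$, these contributions have
total mean at most $(N+J)e^{-L}\E[e^{I^*}]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:proofii}

Take $\tilde D_i=D_i$, extended by continuity to $t=T$, and
$\underline\ell=(1-\eta)\ell$, extended likewise. Conditions (G1) and (G2) follow
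from Assumption~\ref{C}.

To check (G3), let $\eps_0$ be small. The two sets are disjoint because
$\inf\ell>0$. If $t-s\le\eps_0$, a passage from one to the other forces $W$ to move
by at least $\ell(s)-C\eps_0$. By \eqref{eq:gauss}, this has probability at most
\[
 C\exp\Big(-\frac{(1-\eta/2)^2\ell(s)^2}{2(t-s)}\Big),
\]
which implies (G3) by the uniform continuity of $\ell$. If $t-s>\eps_0$, then (G3)
holds after enlarging $C$.

Now run Algorithm~\ref{alg} on the original state. On $\Omega_L$, (A1) and
Assumption~\ref{C} give $\cR_T\le e^{CL^{3/5}}\cC$. Everywhere,
$\cR_T\le\int_0^T|f|\,dt+(N+1)(c_0+c_1)$, so \eqref{eq:local} and the
Cauchy--Schwarz inequality give $\E[\cR_T;\Omega_L^c]\le e^{-cL^{6/5}}$. Thus
$\cE_p(N)\le e^{-L+o(L)}$ for the budget \eqref{eq:budget}. The ratio $N/N_p(L)$
has a limit as $L\to\infty$, and this limit tends to $1$ as $\eta\downarrow0$.
Since $\cE_p$ is nonincreasing, this and part (i) prove the claim. \qed

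\section{Application to a thermal power plant}\label{sec:thermal}

We now consider the model \eqref{eq:thermal} with $c_1<KT$. Put
\[
 T_0=T,\qquad T_1=T-c_1/K>0 .
\]
We extend the model to times $t\ge-1$ by setting $\phi(t)=\phi(0)$ for $t<0$.

We use the following result of Cvitani\'c and Karatzas \cite{CK}, in the case of
constant barriers and a square integrable running reward. For each starting point
$(t,x)$ there is a unique square integrable solution of
\begin{equation}\label{eq:bsde}
 dY_s=-f(s,X_s)\,ds+dA^0_s-dA^1_s+\xi_s\,dW_s,\qquad Y_T=0,\qquad
 -c_1\le Y\le c_0 .
\end{equation}
Here $A^0$ and $A^1$ are continuous and nondecreasing, and increase only when
$Y=c_0$ and $Y=-c_1$, respectively. The number $w(t,x)=Y_t$ is the value of a
stopping game with running reward $f$. The game ends with payment $-c_1$ if the
maximiser stops first, $c_0$ if the minimiser stops first, and $0$ if nobody stops
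before $T$. The hitting times of $-c_1$ and $c_0$ by $Y$ form a saddle point.

The function $w$ is continuous and nondecreasing in $x$, as \eqref{eq:compare}
below shows. By uniqueness, $Y_s=w(s,X_s)$. Thus
\[
 S_0(t)=[b_0(t),\infty),\qquad S_1(t)=(-\infty,b_1(t]]
\]
for some thresholds $b_0,b_1$, which may a priori be infinite.

\subsection{The switching thresholds}

\begin{proposition}\label{prop:thresholds}
Assumptions~\ref{A} and~\ref{B} hold with $T_*=T_1$, and $S_1(t)$ is empty for
$t\ge T_1$. Each $b_i$ is finite and locally Lipschitz on $[-1,T_i)$, with
$b_0\ge-C$ and $b_1\le C$. For some $\kappa_i>0$ and every $\eps>0$,
\begin{equation}\label{eq:asymp}
 (-1)^ib_i(t)\sim\kappa_i\log\frac1{T_i-t}\quad(t\uparrow T_i),\qquad
 |b_i'(t)|\le C_\eps(T_i-t)^{-1-\eps}\quad\text{a.e.}
\end{equation}
Finally, for $0\le t<T_i$,
\begin{equation}\label{eq:uupper}
 u_i(t,x)\le C(T_i-t)^{-2}D_i(t,x)^2\qquad\text{if }\
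 0\le D_i(t,x)\le c(T_i-t)^2 .
\end{equation}
\end{proposition}

Step~1 of the proof is a probabilistic form of the nondegeneracy argument for
obstacle problems \cite{Caf}. Step~2 compares variations in time and in space, in
the spirit of \cite{DS}.

\begin{proof}
When starting from $(t,x)$ we use the elapsed time $r$, and write
$X_r=xe^{-\beta r}+U_r$ with $dU=-\beta U\,dr+dW$ and $U_0=0$. Let
$P_r=e^{\sigma X_r+\phi(t+r)}$ be the spot price.

\emph{Step 1: location.}
For $0<s\le1\wedge(T-t)$ let
$\mathcal U=\{(t+r,xe^{-\beta r}+z):0\le r\le s,\ |z|\le1\}$. We claim that
\begin{equation}\label{eq:tube}
 u_i(t,x)>0\ \text{ and }\ (-1)^if\ge\gamma>0\text{ on }\mathcal U
 \quad\Longrightarrow\quad\sup_{\mathcal U}u_i\ge\gamma s/2 .
\end{equation}
Let $\theta$ be the first time at which $u_i=0$, $|U|=1$ or $r=s$. Let $E$ be the
event that $u_i>0$ at $\theta$. By \eqref{eq:bsde},
$\P(E)\sup_{\mathcal U}u_i>\gamma\E[\theta]$. On the other hand
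$2\E[\theta]\ge\E[\theta+U_\theta^2]\ge s\P(E)$. This proves \eqref{eq:tube}.

Put $\Pi(t,x)=\E[\int_0^{T-t}P_r\,dr]$. Then
\[
 \Pi\le C(T-t)e^{\sigma x}\quad(x\ge0),\qquad
 \Pi\le C(T-t)\exp(\sigma xe^{-\beta(T-t)})\quad(x\le0).
\]
Letting one of the two players never stop, we find
\begin{equation}\label{eq:never}
 w\le\Pi,\qquad u_1\le\Pi\ \text{ for }t\le T_1,\qquad
 u_1\ge\E\Big[c_0\wedge\int_0^{T-t}P_r\,dr\Big]-K(T_1-t).
\end{equation}

The first inequality gives $b_0\ge-C$, and $\sigma b_0(t)\ge\log(c/(T-t))$ near
$T$. Applying \eqref{eq:tube} with $s=1\wedge(T-t)$ and $u_0\le c_0+c_1$ gives
$\sigma b_0(t)\le e^{\beta s}\log(C/s)$. So the first part of \eqref{eq:asymp}
holds for $i=0$, with $\kappa_0=1/\sigma$.

For $t<T_1$ and $x\le-C$, apply \eqref{eq:tube} with $s=1\wedge(T_1-t)$ and
$\gamma=K/2$. By the second inequality in \eqref{eq:never}, $u_1(t,x)>0$ forces
$\exp(\sigma xe^{-\beta(T-t)})\ge cs$. Hence
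$\sigma b_1(t)\ge-e^{\beta(T-t)}\log(1/s)-C$.

The third inequality shows that $S_1(t)$ is empty for $t\ge T_1$. For $t<T_1$ we
use it at $x=b_1(t)\wedge0$. Keeping only the last $\eps$ units of time and the
event $\{\sup|U|\le1\}$, we get
\[
 c_\eps\exp(\sigma xe^{-\beta(T-t-\eps)})\le K(T_1-t).
\]
So the first part of \eqref{eq:asymp} holds for $i=1$, with
$\kappa_1=e^{\beta(T-T_1)}/\sigma$. Since $b_1<b_0$, we also have $b_1\le C$, and
each $b_i$ is locally bounded on $[-1,T_i)$.

\emph{Step 2: speed.}
Take two starting points $(t,x)$ and $(t',x')$, driven by the same $U$. Put
$h=|t-t'|$ and $\bar r=T-(t\vee t')$. In both games, let the maximiser use the
optimal rule for $(t,x)$, and the minimiser the optimal rule for $(t',x')$. A rule
that has not stopped by its own horizon never stops. Let $\theta$ be the minimum
of the two stopping times and $\bar r$.

If $\theta<\bar r$, the final payments of the two games agree. Otherwise the final
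payment is nonnegative for $(t',x')$ and nonpositive for $(t,x)$. For
$|x-x'|\le1$, the saddle point inequalities therefore give
\begin{equation}\label{eq:compare}
\begin{split}
 w(t',x')-w(t,x)\ge{}&
 \E\Big[\int_0^\theta\big(f(t'+r,X'_r)-f(t+r,X_r)\big)dr\Big]\\
 &-C\,\E\Big[\1_{\{\theta=\bar r\}}
 \int_{\bar r}^{\bar r+h}(1+e^{\sigma X_r})\,dr\Big].
\end{split}
\end{equation}
We compare both terms with $\mathcal I=\E[\int_0^\theta e^{\sigma X_r}dr]$.

For $k>0$, the generator of $U$ maps $\chi(z)=\cosh(kz)-1$ to a function bounded
above by $k^2(\chi+1)/2$. Gronwall's lemma gives
$\E[\chi(U_{r\wedge\theta})]\le C_k\E[\theta]$. This yields the first of the bounds
\begin{equation}\label{eq:cosh}
 \E\Big[\int_0^\theta e^{k|U_r|}dr\Big]\le C_k\E[\theta],\qquad
 \E[\theta]\le C\,\E\Big[\int_0^\theta e^{\sigma U_r}dr\Big]
 \le Ce^{\sigma x^-}\mathcal I ,
\end{equation}
and the second follows from it by the Cauchy--Schwarz inequality.

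For $\eps\in(0,1)$ we have
$1\le e^{\sigma(U_r+\eps x^-)}+e^{-(\sigma/\eps)(U_r+\eps x^-)}$, and also
$U_r\le X_r+x^-e^{-\beta r}$. Together with \eqref{eq:cosh}, this gives
\[
 \E\Big[\int_{(1-\eps)\bar r}^{\bar r}\1_{\{r\le\theta\}}(1+e^{\sigma X_r})\,dr\Big]
 \le C_\eps\,\omega\,\mathcal I,\qquad
 \omega\coloneqq\exp\big(\sigma x^-(e^{-\beta(1-\eps)\bar r}+\eps)\big).
\]
For $r\le r'$ we have $\E[e^{\sigma X_{r'}}|\cF_r]\le C(1+e^{\sigma X_r})$. We
condition at time $r$ and average over $r\in[(1-\eps)\bar r,\bar r]$. This bounds
the last term of \eqref{eq:compare} by $C_\eps h\,\omega\,\mathcal I/\bar r$.

If $x'=x+vh$ with $v\ge C$, the first term of \eqref{eq:compare} is at least
$cvh\,\mathcal I$, because $\phi$ is Lipschitz. Consequently,
\[
 w(t',x+vh)\ge w(t,x)\qquad\text{whenever }\ C_\eps\omega/\bar r\le v\le1/h .
\]
Taking $x=b_0(t)$ gives $b_0(t')\le b_0(t)+vh$. Taking $x=b_1(t')-vh$ gives
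$b_1(t')\le b_1(t)+vh$. Since $t$ and $t'$ can be exchanged, both thresholds are
locally Lipschitz, with
\[
 |b_i'(t)|\le\frac{C_\eps}{T-t}
 \exp\big(\sigma b_i(t)^-(e^{-\beta(1-\eps)(T-t)}+\eps)\big).
\]
As $\eps$ is arbitrary, Step~1 now gives the second part of \eqref{eq:asymp}.
Condition (B1) holds because $D_0=b_0(t)-x$ and $D_1=x-b_1(t)$. The function
$\ell=b_0-b_1$ is continuous and positive on $[0,T_1)$ and tends to infinity at
$T_1$, so $\inf\ell>0$.

\emph{Step 3: the martingale property.}
As in \cite{EKPPQ}, Tanaka's formula for $u_i=u_i^+$ along $X$ shows that
$dA^i\le|f|\,dt$. While $(t,X_t)$ is in the interior of a switching region, $Y$ is
constant, so $dA^0-dA^1=f\,dt$. The state spends zero time on the thresholds.
Hence \eqref{eq:bsde} shows that $M$ is a martingale, from every starting point.
Starting on the threshold $b_i$ at time $t$, we get
\begin{equation}\label{eq:fromboundary}
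 \E[u_i(t+h,X_h)]\le\E\Big[\int_0^h\big((-1)^if(t+r,X_r)\big)^+dr\Big].
\end{equation}

\emph{Step 4: quadratic contact.}
Let $t$ range over a compact subset of $[0,T_i)$, and let $\delta>0$ be small.
Apply \eqref{eq:compare} with $t'=t$ and $x'=x+\delta$, where
$x=b_0(t)-2\delta$ if $i=0$ and $x=b_1(t)+\delta$ if $i=1$. By \eqref{eq:cosh},
\[
 w(t,x')-w(t,x)\ge c\delta\,\E[\theta].
\]
One of the two paths starts at distance $\delta$ from the threshold at which it is
stopped, and the other at a distance bounded below. Locally, these distances are
Brownian motions with bounded drift. The gambler's ruin estimate gives
$\P(\theta\ge c)\ge c\delta$. So $u_i\ge c\delta^2$ at distance $2\delta$ from
$b_i(t)$. By monotonicity, $u_i\ge c(D_i^+)^2$ on compact sets.

The left side of \eqref{eq:fromboundary} is therefore at least $ch$ for small $h$.
Letting $h\downarrow0$ gives $(-1)^if(t,b_i(t))\ge c$. As $f$ increases in $x$,
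this completes the proof of (A2) and (B2).

Finally, let $\delta=D_i(t,x)\in(0,c(T_i-t)^2]$. Apply \eqref{eq:fromboundary} from
time $t-\delta^2$, with $h=\delta^2$. By \eqref{eq:asymp}, the right side is at
most $C(T_i-t)^{-2}\delta^2$. Also by \eqref{eq:asymp}, the state at time $t$
satisfies $D_i\ge\delta$ with probability at least $c$. By monotonicity, the left
side is then at least $c\,u_i(t,x)$. This proves \eqref{eq:uupper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:thermal}}

The formula for $\Theta$ holds because
$\log(P_{\rm on}/P_{\rm off})=\sigma\ell$. The lower bound follows from
Proposition~\ref{prop:thresholds} and Theorem~\ref{thm:main}(i). For the upper
bound, we freeze each threshold shortly before it diverges. Put
\[
 t_i=T_i-L^{-11/10},\qquad t_i'=T_i-L^{-21/20},\qquad
 \tilde D_i(t,x)=D_i(t\wedge t_i,x).
\]
Condition (G1) is immediate, and (G2) follows from \eqref{eq:asymp}.

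For (G3), fix a large $R$, with the convention $b_i=(-1)^i\infty$ from time $T_i$
on. The functions $b_0\wedge R$ and $b_1\vee(-R)$ are continuous on $[0,T]$. Let
$\underline\ell$ be $(1-\eta)$ times their difference. For large $L$, the interval
between these two functions lies between the frozen thresholds. A passage as in
(G3) must therefore cross this interval, up to an error that vanishes with
$\eps_0$. The drift is bounded on bounded sets, uniformly in $L$. We apply the
strong Markov property when the crossing begins, and then argue as in
Section~\ref{sec:proofii}. This gives (G3). By dominated convergence,
$\underline\Theta\to\Theta$ as $R\to\infty$ and $\eta\downarrow0$.

Let $\alpha$ be the control of Algorithm~\ref{alg}, and let $\cC$ be its cost. Put
$\varrho=\inf\{t:t\ge t_{\alpha_t}\}$. We use the control
$\alpha_{\cdot\wedge\varrho}$, with the same action points. Up to time $\varrho$,
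it occupies and leaves regime $i$ only at times $t\le t_i$, where
$\tilde D_i=D_i$. Each such switch occurs where $D_i\le e^{-\eta L/2}$. By
\eqref{eq:uupper}, we have $\cR_\varrho\le e^{o(L)}\cC$ on $\Omega_L$.

Let $i=\alpha_\varrho$, so that $\varrho\ge t_i$. Further regret arises only if
$X_t\in S_i(t)$ for some $t\in[\varrho,T_i)$. Suppose that this happens, and that
$X$ oscillates by at most $1$ on $[t_i',T_i]$. By \eqref{eq:asymp},
\begin{align*}
 (-1)^iX&\ge\big(\tfrac{11}{10}-o(1)\big)\kappa_i\log L
 &&\text{on }[t_i',T_i],\\
 (-1)^ib_i&\le\big(\tfrac{21}{20}+o(1)\big)\kappa_i\log L
 &&\text{on }[t_i',t_i'+L^{-2}].
\end{align*}
The first bound keeps $X$ far from the other frozen region, since $b_0\ge-C$ and
$b_1\le C$. Hence $\alpha$ does not enter regime $i$ during $[t_i',\varrho]$, and
so it equals $i$ on this whole interval. The two bounds together place $X$ in
$S_i$ throughout $[t_i',t_i'+L^{-2}]$. Therefore $\cC\ge L^{-2}$.

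Within $\Omega_L$, the oscillation bound fails with probability at most
$Ce^{-cL^{21/20}}$, and the regret after $\varrho$ is at most $e^{o(L)}$. We treat
$\Omega_L^c$ as in Section~\ref{sec:proofii}. Proposition~\ref{prop:upper} then
gives
\[
 \E[\cR_T]\le e^{o(L)}\Big((1+L^2)\,\E[\cC;\Omega_L]+e^{-cL^{21/20}}\Big)
 +e^{-cL^{6/5}}\le e^{-L+o(L)}
\]
for the budget \eqref{eq:budget}. Letting $R\to\infty$ and $\eta\downarrow0$
completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{ALP} Alvarez, F., Lippi, F. and Paciello, L. Optimal price setting with
observation and menu costs. \emph{Quart. J. Econ.} 126 (2011), 1909--1960.

\bibitem{AF} Anderson, R.\,F. and Friedman, A. Optimal inspections in a stochastic
control problem with costly observations, I and II. \emph{Math. Oper. Res.} 2
(1977), 155--190, and 3 (1978), 67--81.

\bibitem{BK} Bayraktar, E. and Kravitz, R. Quickest detection with discretely
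controlled observations. arXiv:1212.4717 (2012).

\bibitem{Bou} Bouchard, B. A stochastic target formulation for optimal switching
problems in finite horizon. \emph{Stochastics} 81 (2009), 171--197.

\bibitem{Caf} Caffarelli, L.\,A. The obstacle problem revisited.
\emph{J. Fourier Anal. Appl.} 4 (1998), 383--402.

\bibitem{CK} Cvitani\'c, J. and Karatzas, I. Backward stochastic differential
equations with reflection and Dynkin games. \emph{Ann. Probab.} 24 (1996),
2024--2056.

\bibitem{DS} De Angelis, T. and Stabile, G. On Lipschitz continuous optimal
stopping boundaries. \emph{SIAM J. Control Optim.} 57 (2019), 402--436.

\bibitem{DPW} Denkert, R., Pham, H. and Warin, X. Control randomisation approach
for policy gradient and application to reinforcement learning in optimal
switching. arXiv:2404.17939 (2024).

\bibitem{DW02} Dupuis, P. and Wang, H. Optimal stopping with random intervention
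times. \emph{Adv. Appl. Probab.} 34 (2002), 141--157.

\bibitem{DW05} Dupuis, P. and Wang, H. On the convergence from discrete to
continuous time in an optimal stopping problem. \emph{Ann. Appl. Probab.} 15
(2005), 1339--1366.

\bibitem{EKPPQ} El Karoui, N., Kapoudjian, C., Pardoux, E., Peng, S. and Quenez,
M.\,C. Reflected solutions of backward SDE's, and related obstacle problems for
PDE's. \emph{Ann. Probab.} 25 (1997), 702--737.

\bibitem{GKP} Gassiat, P., Kharroubi, I. and Pham, H. Time discretization and
quantization methods for optimal multiple switching problem.
\emph{Stochastic Process. Appl.} 122 (2012), 2019--2052.

\bibitem{GVM} Grill, J.-B., Valko, M. and Munos, R. Optimistic optimization of a
Brownian. \emph{Advances in Neural Information Processing Systems} 31 (2018).

\bibitem{HJ} Hamad\`ene, S. and Jeanblanc, M. On the starting and stopping
problem: application in reversible investments. \emph{Math. Oper. Res.} 32
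(2007), 182--192.

\bibitem{HR} Hoel, H. and Ragunathan, S. Higher-order adaptive methods for exit
times of It\^o diffusions. arXiv:2208.11288 (2022).

\bibitem{Kry} Krylov, N.\,V. \emph{Controlled Diffusion Processes}. Springer,
1980.

\bibitem{LM} Labart, C. and Morlais, M.-A. Numerical scheme for optimal switching
problem based on randomization. arXiv:2612.24959 (2026).

\bibitem{LR} Lange, R.-J. and Ralph, D. Poisson optimal stopping and its
high-intensity limit. arXiv:2612.14872 (2026).

\bibitem{LW} Liang, G. and Wei, W. Optimal switching at Poisson random
intervention times. \emph{Discrete Contin. Dyn. Syst. Ser. B} 21 (2016),
1483--1505.

\bibitem{NSS} Neuenkirch, A., Sz\"olgyenyi, M. and Szpruch, L. An adaptive
Euler--Maruyama scheme for stochastic differential equations with discontinuous
drift and its convergence analysis. \emph{SIAM J. Numer. Anal.} 57 (2019),
378--403.

\end{thebibliography}

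\end{document}
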